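# On Universality and Undecidability in Word-of-Mouth Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Word-of-Mouth (WoM) social learning, a chain of Kalman filters relays noisy estimates of a linear Gaussian state, and the posterior of the last filter becomes the next prior of all of them. For a stable scalar state, the error variance is known to have a unique fixed point, and to converge to it when there are two agents. This paper treats vector states. Consider any number $m\ge2$ of agents and any map in an explicit class of bounded rational maps, rich enough to approximate every smooth map of a cube into its interior. We construct a WoM model, of sufficiently large dimension, whose error covariance iterates that map exactly, with a fixed delay, after a finite transient from any prior. We then prove that, in a fixed large dimension, no algorithm decides whether the covariance converges from all priors. This holds even when the fixed point is unique and the state matrix has arbitrarily small norm. The models have positive definite but ill-conditioned observation noise covariances, and all of them converge if the agents keep private priors.

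## I. Introduction

Estimators are increasingly fed with the outputs of other estimators, and eventually with their own. A basic question about such a loop is whether its accuracy settles down. For a single Kalman filter the answer is classical. Under detectability and stabilizability, the error covariance forgets the prior and converges to the solution of a Riccati equation [1]. The Riccati map is moreover nonexpansive in a suitable metric [2].

Social learning [3] poses the same question for Bayesian agents who observe each other's actions. Vives [4] found that a precise public belief makes actions less informative, which slows learning. Krishnamurthy and Rojas [5] quantified this effect for chains of Kalman filters with a constant scalar state, and Da Col and Rojas [6] did so for trees with a constant vector state. When the state is constant the covariance is monotone, so only its limit and rate are at issue. For a changing scalar state, Dasaratha, Golub and Hak [7] established stationary equilibria in a different network model.

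The closest work is that of Da Col, Rojas and Krishnamurthy [8], who compared two architectures for tracking a stable scalar state. In the private-prior (PP) setup each agent keeps her own belief, and they proved convergence for all $m$. In the Word-of-Mouth (WoM) setup everyone adopts the belief of the last agent, and they proved uniqueness of the fixed point for all $m$ and convergence for $m=2$. They left open the Riccati equation of the vector case and its fixed points.

We show that the vector WoM equation can reproduce essentially arbitrary dynamics, and that its convergence admits no effective characterization. In the organizational reading of [8], one worker and one manager suffice. Their environment can be stationary and almost memoryless, and both can apply Bayes' rule correctly, while the manager's uncertainty follows a prescribed nonlinear recursion forever.

Results of this kind exist for other classes of systems. Boldrin and Montrucchio [9] realized arbitrary smooth dynamics as optimal growth paths by choosing a utility function. Stability is undecidable for saturated linear systems [10] and for polynomial vector fields [11], [12], as is positivity of an orbit of a polynomial map [13]. Here the nonlinearity is dictated by Gaussian conditioning, and only the state matrix and the noise covariances can be chosen. Two ideas in our reduction are borrowed. Testing integrality with an oscillating function goes back to Richardson [14]. Running a test on ratios of coordinates while the norm accumulates its outcome is the principle of Korda's projective lift [11]. Our use of orthogonal matrices to store data also resembles block encoding [15].

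The paper makes three contributions:

- For every $m\ge2$, we realize each map of an explicit dense class, up to a delay, as the entire long-run covariance dynamics of a WoM model of sufficiently large dimension (Theorem 1).
- For every $m\ge2$, we prove that convergence of WoM learning is undecidable in some fixed dimension, even among models with a unique fixed point (Theorem 2).
- We give closed-form examples, including chaos with two agents and a three-dimensional state.

Section II states the vector model, and Section III contains the results and their proofs. Examples and a discussion follow in Section IV, and conclusions in Section V.

*Notation:* $\mathbb S^n$ is the space of real symmetric matrices of order $n$, and $\succ$, $\succeq$ refer to the Löwner order. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $e_j$ is the $j$-th unit vector. Direct sums and Kronecker products are written $\oplus$ and $\otimes$. The imaginary unit is $\mathrm i$, and $J_0$ is the Bessel function of order zero. A superscript $+$ marks the next value in a recursion.

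## II. Problem Formulation

### A. Model and Agent Description

The state obeys
$$x_k=Ax_{k-1}+w_k\in\mathbb R^d,\qquad w_k\sim\mathcal N(0,Q),$$
with $x_0$ Gaussian. At each time $k$, agents $1,\dots,m$ act in order. Agent 1 measures the state, and each later agent receives a message from her predecessor. The input of agent $i$ is corrupted by additive noise $v_k^i\sim\mathcal N(0,S_i)$. The initial state and all noises are independent.

A *model* is a tuple $(A,Q,S_1,\dots,S_m)$ in which $A$ has spectral radius less than one and $Q,S_1,\dots,S_m\succ0$. It is *rational* if all its entries are rational.

### B. Private-Prior Setup

Each agent runs her own filter, and forwards her estimate after subtracting the contribution of her prior. Let $P_k^i$, $R_k^i$ and $K_k^i$ be her prediction covariance, equivalent noise covariance and gain. The matrix form of the recursion in [8] is
$$\begin{aligned}
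P^i_{k+1}&=A\big[(P_k^i)^{-1}+(R_k^i)^{-1}\big]^{-1}A^\top+Q,\qquad K_k^i=P_k^i(P_k^i+R_k^i)^{-1},\\
R_k^{i+1}&=R_k^i+(K_k^i)^{-1}S_{i+1}(K_k^i)^{-\top},\qquad R_k^1=S_1 .
\end{aligned}\tag{1}$$

### C. Word-of-Mouth Setup

At time $k$ all agents hold the prior $\mathcal N(\hat x_{k|k-1},P_k)$, obtained by propagating the previous posterior of agent $m$. Each agent forwards her posterior mean $\hat x^i_{k|k}$.

Put $\eta^0=x_k-\hat x_{k|k-1}$ and $\eta^i=\hat x^i_{k|k}-\hat x_{k|k-1}$, and let $M_i$ be the covariance of $\eta^i$. Agent $i$ effectively observes $\eta^{i-1}+v_k^i$. The error $\eta^0-\eta^{i-1}$ is centered and independent of this observation, so
$$\eta^i=M_{i-1}(M_{i-1}+S_i)^{-1}(\eta^{i-1}+v^i_k).$$
For a prior covariance $P$, we therefore have
$$M_0=P,\qquad M_i=M_{i-1}(M_{i-1}+S_i)^{-1}M_{i-1}.\tag{2}$$
The posterior covariance of the last agent is $F(P):=P-M_m$, and $0\preceq F(P)\preceq P$. Hence
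$$P_{k+1}=T(P_k),\qquad T(P):=AF(P)A^\top+Q.\tag{3}$$
A model is *convergent* if $T^k(P)$ tends to one and the same limit for all $P\succ0$.

**Remark 1.** For $d=1$ one has $M_i=P^2/(P+r^i)$, where $r^i$ is the equivalent noise variance of [8]. Thus (3) reduces to the map studied there.

## III. Analysis of PP and WoM Learning

We first record that nothing new happens in the PP setup. We then prove universality of (3), and use it to prove undecidability.

### A. Private-Prior Setup

The cascade argument of [8] carries over to matrices.

**Lemma 1.** *For every model and every $i$, the sequence $(P_k^i)$ in (1) converges to a limit that does not depend on the positive definite initial conditions.*

*Proof.* The Riccati update in (1) is monotone in $P^i_k$ and in $R_k^i$. For a constant $R\succ0$, its iterates converge to the unique positive definite fixed point $P_\infty(R)$ [1], which is continuous in $R$. Suppose that $R_k^i\to R\succ0$. Comparing with the constant covariances $(1\pm\varepsilon)R$ and letting $\varepsilon\to0$ gives $P_k^i\to P_\infty(R)$. Then $K_k^i$ tends to an invertible matrix, so $R_k^{i+1}$ converges. The claim follows by induction on $i$. ∎

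### B. Word-of-Mouth Setup: Universality

For a symmetric matrix $X$ and a parameter $\omega>0$, define
$$\Phi(X)=\begin{bmatrix}2X(I+X^2)^{-1}&(I-X^2)(I+X^2)^{-1}\\ (I-X^2)(I+X^2)^{-1}&-2X(I+X^2)^{-1}\end{bmatrix},\qquad \psi(X)=X\Big(I+\frac\omega4X\Big)^{-1}.$$
The first step is to find both functions inside the posterior covariance. In the next lemma, a change of order $\omega$ in the prior causes a change of order one in the posterior.

**Lemma 2.** *Let $m\ge2$ and $p=3(m-1)$. For all small $\omega>0$ there are $S_1,\dots,S_m\succ0$ of order $p$, $V\in\mathbb R^{3\times p}$ and $F_0\in\mathbb S^3$ such that*
$$VF(I+\omega\tau e_1e_1^\top)V^\top=F_0+\Big(\frac{\omega}{16}\psi(\tau)\oplus\frac15\Phi(\tau)\Big)\qquad\text{for all }\tau>-1/\omega.\tag{4}$$
*These matrices are rational if $\omega$ is, and $V,F_0$ stay bounded as $\omega\to0$.*

*Proof.* Write $P=I+\omega\tau e_1e_1^\top$, and let "const" denote matrices that do not depend on $\tau$. We begin with $m=2$.

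*First agent.* Set
$$a=3e_1-e_2,\qquad b=e_1+e_2,\qquad M_*=\operatorname{diag}(0,\omega^4,\tfrac12),\qquad K=\tfrac14bb^\top+M_*.$$
For small $\omega$ we have $0\prec K\prec I$, so $S_1:=K^{-1}-I\succ0$. Since $Ke_1=b/4$, the Sherman–Morrison formula gives $(P+S_1)^{-1}=M_*+bb^\top/(4+\omega\tau)$. As $PM_*=M_*$,
$$M_1=M_*+\frac{hh^\top}{4+\omega\tau},\qquad h:=Pb=b+\omega\tau e_1=(4+\omega\tau)e_1-a.$$
Expanding with the last expression for $h$ yields
$$P-M_1=\text{const}-\frac{aa^\top}{4+\omega\tau}=\text{const}+\frac\omega{16}\psi(\tau)\,aa^\top.\tag{5}$$

*Second agent.* Set
$$\Xi=[\,\omega e_1\ \ b\ \ e_3\,],\qquad \Lambda=\begin{bmatrix}5&-\omega/2&1\\-\omega/2&1&0\\1&0&1\end{bmatrix},\qquad \Sigma=\Xi\Lambda^{-1}\Xi^\top,\qquad S_2=\Sigma-M_*.$$
Because $\Xi^{-1}e_2=(-1/\omega,1,0)^\top$, the matrix $\tilde M:=\Xi^{-1}M_*\Xi^{-\top}$ tends to $\frac12e_3e_3^\top$ as $\omega\to0$. Consequently
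$$\Xi^{-1}S_2\Xi^{-\top}=\Lambda^{-1}-\tilde M\ \longrightarrow\ \frac14\begin{bmatrix}1&0&-1\\0&4&0\\-1&0&3\end{bmatrix}\succ0,$$
and $S_2\succ0$ for small $\omega$. From $h=\Xi(\tau,1,0)^\top$ we get
$$4+\omega\tau+h^\top\Sigma^{-1}h=5(1+\tau^2).$$
Now $M_1-M_2=S_2-S_2(M_1+S_2)^{-1}S_2$ and $M_1+S_2=\Sigma+hh^\top/(4+\omega\tau)$. A second use of Sherman–Morrison gives
$$M_1-M_2=\text{const}+\frac{gg^\top}{5(1+\tau^2)},\qquad g:=S_2\Sigma^{-1}h=\Xi(I-\tilde M\Lambda)(\tau,1,0)^\top.\tag{6}$$

Write $g=(1+\tau)g_++(1-\tau)g_-$ with $g_\pm$ independent of $\tau$. As $\omega\to0$ we have $g\to b-\frac\tau2e_3$, so $g_\pm\to\frac12b\mp\frac14e_3$. Hence $V:=[\,a\ \ g_+\ \ g_-\,]^{-1}$ exists for small $\omega$ and stays bounded. Since
$$\frac{1}{1+\tau^2}\begin{bmatrix}1+\tau\\1-\tau\end{bmatrix}\begin{bmatrix}1+\tau&1-\tau\end{bmatrix}=I+\Phi(\tau),$$
adding (5) and (6) proves (4) for $m=2$.

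*Further agents.* Given the construction for $m$ agents, add three coordinates and replace each $S_i$ by $S_i\oplus I_3$. Then $M_m$ becomes $M:=M_m\oplus cI_3$ for a rational constant $c\in(0,1)$. Put
$$S_{m+1}=\begin{bmatrix}I&-2V^\top\\-2V&4VV^\top+cI\end{bmatrix}\succ0,\qquad V'=[\,V\ \ I_3\,],\qquad Y=\begin{bmatrix}0\\ \frac12I_3\end{bmatrix}.$$
Multiplying out shows that $(M+S_{m+1})Y=S_{m+1}V'^\top$ for every $\tau$. Therefore
$$V'(M-M_{m+1})V'^\top=V'M(M+S_{m+1})^{-1}S_{m+1}V'^\top=V'MY=\tfrac c2I.$$
The new left-hand side of (4), formed with $V'$, thus equals the old one plus $(1-c)I+\frac c2I$. This proves (4) for $m+1$ agents.

Finally, $F_0$ is bounded by (4) at $\tau=0$, because $0\preceq F(I)\preceq I$. ∎

We next place $N$ copies of this system side by side and connect them through $A$. For $X\in\mathbb S^N$, let
$$\mathcal P(X):=I_{pN}+\omega\,e_1e_1^\top\otimes X.$$

**Lemma 3.** *For $m\ge2$ and $\varepsilon\in(0,1)$ there is a rational $\gamma>0$ with the following property. Let $\beta>0$, and let $\omega$ be small enough in terms of $m,\varepsilon,\beta$. Let $B\in\mathbb R^{N\times2N}$, $C\in\mathbb S^N$ and $D\in\mathbb R^{N\times N}$ satisfy $\|B\|,\|C\|\le\beta$ and $\|D\|\le\gamma$. Then there is an $m$-agent model of dimension $pN$, with $\|A\|<\varepsilon$ and $\|Q-I\|<\varepsilon$, such that every value of $T$ has the form $\mathcal P(X)$, and*
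$$T(\mathcal P(X))=\mathcal P(X^+),\qquad X^+=C+B\Phi(X)B^\top+D\psi(X)D^\top,\tag{7}$$
*whenever $\mathcal P(X)\succ0$. The model is rational if $B,C,D$ and $\sqrt{5\omega}$ are.*

*Proof.* Use the noise covariances $S_i\otimes I_N$, with $S_i$ from Lemma 2. With $W=[\,4D\ \ \sqrt{5\omega}\,B\,]$, set
$$A=(e_1\otimes I_N)\,W\,(V\otimes I_N),\qquad Q=\mathcal P(C)-e_1e_1^\top\otimes W(F_0\otimes I_N)W^\top.$$
We have $\|W\|^2\le16\gamma^2+5\omega\beta^2$, and $V,F_0$ are bounded. The norm bounds therefore hold if first $\gamma$ and then $\omega$ are chosen small. In particular $Q\succ0$. For any $P$, the matrix $T(P)-I$ is supported on its leading $N\times N$ block, so $T(P)$ has the stated form.

Let $O$ be an orthogonal matrix that diagonalizes $X$. Conjugation by $I_p\otimes O$ preserves the noise covariances. It splits (2) into $N$ instances of Lemma 2, one for each eigenvalue of $X$. Hence
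$$(V\otimes I)F(\mathcal P(X))(V\otimes I)^\top=F_0\otimes I+\Big(\frac\omega{16}\psi(X)\oplus\frac15\Phi(X)\Big).$$
Substitution in (3) gives (7). ∎

We now determine what the $\Phi$ term of (7) can compute. A *layer* is a map $X\mapsto C+B\Phi(X)B^\top$ between symmetric matrices, possibly of different orders, with $B,C$ rational. A *circuit* is a composition of layers. A *reflection* is a symmetric matrix $R$ with $R^2=I$. A function on the reflections of a given order is *realizable* if it is the restriction of a circuit.

Three facts follow directly from the definition of $\Phi$.

- **(F1)** $\Phi(X)$ is always a reflection, and $J\Phi(X)J^\top=-\Phi(X)$ for $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$.
- **(F2)** $\Phi(R)=R\oplus(-R)$ for every reflection $R$.
- **(F3)** Up to a fixed permutation of coordinates, $\Phi(X\oplus X')=\Phi(X)\oplus\Phi(X')$. Thus one layer can apply two given layers to the two blocks of a direct sum.

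By (F2), data stored in a reflection can be copied without distortion.

**Lemma 4.** *The realizable scalar functions form a $\mathbb Q$-algebra that contains the rational constants and the entries of $R$, and is closed under $h\mapsto1/(1+h^2)$. A symmetric matrix-valued function is realizable if and only if its entries are.*

*Proof.* If $Y$ is realizable, then so is $\Phi(Y)$. So is $C\pm BYB^\top$, by changing the last layer and using (F1) for the sign. By (F2), the maps $R\mapsto\pm R$ and $R\mapsto R\oplus(-R)$ take one layer each. By (F3), the map $R\mapsto R\oplus R$ then takes two.

Given circuits for $Y$ and $Y'$, prepend layers $R\mapsto R$ to the shorter one until their depths agree. Duplicating $R$ and running both circuits in parallel realizes $Y\oplus Y'$.

Sums of realizable scalars are obtained from $h\oplus h'$ with $B=[\,1\ \ 1\,]$. For $c\in\mathbb Q$, the multiple $ch$ is obtained from $h\oplus(-h)$ with $B=[\,\frac{c+1}2\ \ \frac{c-1}2\,]$. The entries of a realizable matrix are then realizable by polarization. Conversely, a symmetric matrix with realizable entries is a sum $\sum_\iota h_\iota v_\iota v_\iota^\top$ with realizable $h_\iota$ and $v_\iota\in\{e_j,\,e_j+e_l\}$. This sum has the form $B(\bigoplus_\iota h_\iota)B^\top$.

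The matrix $2(I+Y^2)^{-1}-I$ is a block of $\Phi(Y)$. Hence $(I+Y^2)^{-1}$ is realizable whenever $Y$ is.

It remains to treat products. A realizable scalar is an affine function of the entries of a realizable reflection, namely $\Phi(Y)$, where $Y$ is the input of its last layer. If $R_1,R_2$ are realizable reflections, then $Z=R_1\otimes I+I\otimes R_2$ is realizable, and so is
$$(I+Z^2)^{-1}=(3I+2R_1\otimes R_2)^{-1}=\tfrac15(3I-2R_1\otimes R_2).$$
All products of an entry of $R_1$ with an entry of $R_2$ are therefore realizable. ∎

Call a function on $\mathbb R^n$ *admissible* if it can be built from rational constants and the functions
$$\frac1{1+z_j^2},\qquad \frac{z_j}{1+z_j^2}\qquad(j=1,\dots,n)$$
by sums, products and the operation $h\mapsto1/(1+h^2)$. Such functions are rational, smooth and bounded. A map is admissible if its components are.

**Theorem 1 (Universality).** *Let $m\ge2$ and $\varepsilon\in(0,1)$. Let $f:\mathbb R^n\to\mathbb R^n$ be admissible, and let $\mathcal K\supseteq f(\mathbb R^n)$ be compact. There exist integers $\ell$ and $d$, a rational $m$-agent model of dimension $d$ with $\|A\|<\varepsilon$ and $\|Q-I\|<\varepsilon$, and a continuous injective map $\Gamma$ from $\mathcal K^\ell$ to the positive definite matrices, such that:*

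1. *$T^{4\ell}(P)\in\Gamma(\mathcal K^\ell)$ for every $P\succ0$;*
2. *$T\big(\Gamma(\zeta_0,\dots,\zeta_{\ell-1})\big)=\Gamma\big(f(\zeta_{\ell-1}),\zeta_0,\dots,\zeta_{\ell-2}\big)$ on $\mathcal K^\ell$;*
3. *for some $\omega>0$, the leading $n\times n$ block of $\Gamma(\zeta_0,\dots,\zeta_{\ell-1})$ is $I+\omega\operatorname{diag}\zeta_0$.*

*In particular, from any prior, the first $n$ prediction error variances, written as $1+\omega z_{k,j}$, eventually satisfy $z_{k+\ell}=f(z_k)$ exactly.*

*Proof.* The generating functions above are affine in the entries of the reflection $\Phi(\operatorname{diag}z)$. By Lemma 4, there is a circuit that maps every reflection of order $2n$ to a diagonal matrix, and maps $\Phi(\operatorname{diag}z)$ to $\operatorname{diag}f(z)$. By duplicating the input first, we may assume that this circuit carries a copy of its input until the last layer.

*A ring of stages.* Take $\gamma$ from Lemma 3, and define maps $L_0,\dots,L_{\ell-1}$ as follows.

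- $L_0=\Phi$, acting on $\mathbb S^n$.
- $L_1$ is a layer that sends each reflection $R$ to $c(R+\frac\omega4I)$, where $c=(1-\omega^2/16)^{-1}$. Take $B=[\,\frac{c+1}2I\ \ \frac{c-1}2I\,]$ and $C=\frac{c\omega}4I$.
- $L_2=\gamma^2\psi$. Checking the eigenvalues $\pm1$ shows that $L_2(L_1(R))=\gamma^2R$.
- $L_3$ is a layer that sends $\gamma^2R$ to $R$. It exists because, for $B=[\,b_1I\ \ b_2I\,]$, the matrix $B\Phi(\gamma^2R)B^\top$ equals $\frac{2\gamma^2(b_1^2-b_2^2)}{1+\gamma^4}R$ plus a constant.
- $L_4,\dots,L_{\ell-1}$ are the layers of the circuit.

By (F1), the composition $L_{\ell-1}\circ\dots\circ L_0$ maps every element of $\mathbb S^n$ to a diagonal matrix. It maps $\operatorname{diag}z$ to $\operatorname{diag}f(z)$.

Partition $X\in\mathbb S^N$ into blocks indexed by $j\in\mathbb Z/\ell\mathbb Z$, where diagonal block $j$ has the order of the input of $L_j$. For $j\ne2$, write the coefficients of $L_j$ as $[\,B_j'\ \ B_j''\,]$ and $C_j$. In (7), let $B=[\,B'\ \ B''\,]$, and place $B_j'$ and $B_j''$ in position $(j+1,j)$ of $B'$ and $B''$. Place $C_j$ in position $(j+1,j+1)$ of $C$, and $\gamma I$ in position $(3,2)$ of $D$. All other blocks are zero.

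The matrices $B,C$ stay bounded as $\omega\to0$. Lemma 3 therefore provides a rational model for $\omega=1/(5l^2)$ with $l$ a large integer.

*The embedding.* Let $Y_0(z)=\operatorname{diag}z$ and $Y_{j+1}=L_j\circ Y_j$, and define
$$\Gamma(\zeta_0,\dots,\zeta_{\ell-1})=\mathcal P\big(Y_0(\zeta_0)\oplus\dots\oplus Y_{\ell-1}(\zeta_{\ell-1})\big).$$
The $Y_j$ are bounded on $\mathcal K$, uniformly for small $\omega$, so $\Gamma\succ0$ once $\omega$ is small. For $j<\ell$, the matrix $Y_j(z)$ determines $\Phi(\operatorname{diag}z)$, and hence $z$. Thus $\Gamma$ is injective. Claim 2 follows from (7), and claim 3 holds by definition.

*Arbitrary priors.* Write $T^k(P)=\mathcal P(X_k)\succ0$ for $k\ge1$. The matrix $X_1$ may have nonzero off-diagonal blocks, and we must show that they disappear. Call block $j$ *isolated* if all off-diagonal blocks in block row $j$ vanish.

Block row 3 of $B$ is zero, and $D\psi(X)D^\top$ is supported in position $(3,3)$. Hence block 3 of $X^+$ is isolated, whatever $X$ is. Next, if block $j$ of $X$ is isolated, it is isolated in every matrix function of $X$. Block $j+1$ of $X^+$ is then isolated, and equals the image under $L_j$ of block $j$ of $X$.

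By induction, block $3+j$ of $X_k$ is isolated for all $k\ge2+j$. So $X_k$ is block diagonal for $k\ge\ell+1$. One more turn of the ring shows that, for $k\ge2\ell+1$, block 0 is a diagonal matrix $\operatorname{diag}z_k$, and $z_{k+\ell}=f(z_k)$. Therefore $z_k\in\mathcal K$ for $k\ge3\ell+1$, and
$$T^{4\ell}(P)=\Gamma(z_{4\ell},\dots,z_{3\ell+1}).$$
This is claim 1. ∎

**Corollary 1.** *For the model of Theorem 1:*

- *(a) the restriction of $T^\ell$ to $\Gamma(\mathcal K^\ell)$ is topologically conjugate to $f\times\dots\times f$ on $\mathcal K^\ell$;*
- *(b) the fixed-point sets of $T$ and $f$ are homeomorphic;*
- *(c) the model is convergent if and only if all orbits of $f$ tend to the same point.*

*Moreover, for every finite $s$, each smooth map $[-1,1]^n\to(-1,1)^n$ is a $C^s$ limit, on the cube, of admissible maps $\mathbb R^n\to(-1,1)^n$.*

*Proof.* Since $\mathcal K^\ell$ is compact, $\Gamma$ is a homeomorphism onto its image. All orbits of $T$ enter this image, and all orbits of $f$ enter $\mathcal K$. Claim 2 of the theorem now gives (a)–(c), the fixed points being $\Gamma(z,\dots,z)$ with $f(z)=z$.

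For the last statement, extend the given map to a smooth, compactly supported map $\mathbb R^n\to(-1,1)^n$. The substitution $z_j=\tan(t_j/2)$ makes it a smooth function on the torus. Approximate it in $C^s$ by trigonometric polynomials with rational coefficients. These are admissible, because $\cos t_j$ and $\sin t_j$ are. ∎

**Remark 2.** For fixed $m$ and rational $\varepsilon$, the model is computable from an expression for $f$, with $\mathcal K$ a cube given by a computed bound on $f$. The proof of Lemma 4 produces the circuit. One then tries $l=1,2,\dots$ until the inverses in Lemma 2 exist, all $S_i\succ0$, both norm bounds hold, and $\omega$ times a computed bound on the $\|Y_j\|$ is less than one. These conditions are decidable, and the proof uses no others. All matrix orders, including $d$, depend on the shape of the expression but not on the values of its rational constants.

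### C. Word-of-Mouth Setup: Undecidability

By Corollary 1, it suffices to encode Diophantine equations in the global convergence of admissible maps. Throughout this subsection, $q,\Delta\ge1$ are fixed, and $U\in\mathbb Z[t_1,\dots,t_q]$ has degree at most $\Delta$.

We use three standard facts about $J_0$ [16, Ch. 10]. The mean of $e^{\mathrm ia\sin t}$ over a period is $J_0(a)$. The positive zeros of $J_0$ satisfy $\lambda_l=(l-\frac14)\pi+o(1)$. Finally,
$$\sqrt{\pi a/2}\,J_0(a)=\cos(a-\pi/4)+O(1/a),\qquad a\ge1.\tag{8}$$

The next lemma replaces the integers by the zeros of $J_0$.

**Lemma 5.** *From $U$ one can compute polynomials $G$ and $\Omega\ge0$ in $\theta\in\mathbb R^{q+2}$ and $|\xi_0|^2,\dots,|\xi_{q+1}|^2$, where $\xi\in\mathbb C^{q+2}$, with rational coefficients and degrees bounded in terms of $\Delta$, such that:*

- *(a) $G<0$ whenever $\xi=0$;*
- *(b) if $U$ has no integer zero, then $G\le\frac12\Omega\sum_jJ_0(|\xi_j|)^2$ everywhere;*
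- *(c) if $U$ has an integer zero, then at some point $G>0$ and $J_0(|\xi_j|)=0$ for all $j$.*

*Proof.* Write $\theta=(t,\varpi,s)$ with $t\in\mathbb R^q$, and set $t_0=0$ and $t_{q+1}=1$. Let $\|U\|_1$ be the sum of the absolute values of the coefficients of $U$. For an integer $c_1\ge4$ to be chosen, define
$$E=c_1(1+\|U\|_1)(1+|t|^2)^\Delta,\qquad a_j=2E+s^2+\varpi t_j\quad(0\le j\le q+1),$$
$$G=1-(\varpi-3)^2-4U(t)^2-\sum_j\big(|\xi_j|^2-a_j^2\big)^2,\qquad \Omega=2E^2(1+|\xi|^2).$$
Part (a) holds because $a_0\ge8$.

For (b), suppose that the inequality fails at some point. Implied constants below depend only on $q$ and $\Delta$. Since $0<G\le1$, we have $2<\varpi<4$ and $|U(t)|<\frac12$. It follows that $a_j\ge E$, and then that
$$\big||\xi_j|-a_j\big|<1/E,\qquad |\xi_j|^{1/2}\,|J_0(|\xi_j|)|<1/E.$$
By (8), $\cos(a_j-\pi/4)=O(1/E)$. Hence $\varpi t_j=a_j-a_0$ lies within $O(1/E)$ of $\pi\mathbb Z$. The case $j=q+1$ gives $\varpi=\pi+O(1/E)$. So $t$ lies within $O((1+|t|)/E)$ of some $t^*\in\mathbb Z^q$.

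The mean value theorem now gives $|U(t^*)-U(t)|=O(1/c_1)$. Choose $c_1$, in terms of $q$ and $\Delta$ only, so that this is below $\frac12$. The integer $U(t^*)$ must then vanish, which proves (b).

For (c), let $t^*$ be an integer zero of $U$. For large $l$, take
$$\varpi=\lambda_{l+1}-\lambda_l,\qquad t_j=\frac{\lambda_{l+t_j^*}-\lambda_l}{\varpi}\quad(1\le j\le q),\qquad s=\sqrt{\lambda_l-2E},\qquad \xi_j=a_j.$$
As $l\to\infty$, we have $\varpi\to\pi$ and $t\to t^*$, so $E$ stays bounded and $s$ is real. Every $a_j$ is a zero of $J_0$, and $G\to1-(\pi-3)^2>0$. ∎

We now build a map that evaluates this test. Its parameters are conserved ratios of coordinates, and weakly damped oscillators compute the Bessel functions. The norm of the state can keep growing near the origin only if the test is passed.

**Lemma 6.** *From $U$ one can compute an admissible map $f$ whose only fixed point is the origin, and all of whose orbits tend to the origin if and only if $U$ has no integer zero. Apart from the values of its rational constants, the expression for $f$ depends only on $q$ and $\Delta$.*

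*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. The state is $z=(r,u)$, where
$$r=(r_0,r',r'')\in\mathbb R\times\mathbb R^{q+2}\times\mathbb C^{q+2},\qquad u\in\mathbb C^{q+2}.$$
For $r_0\ne0$, put $\theta=r'/r_0$, $\xi=r''/r_0$ and $\alpha=1+|\theta|^2+|\xi|^2$. Fix an integer $\mu\ge4$, independent of $U$, that bounds the degrees of $G$ and $\Omega\alpha^2$ in the real coordinates of $(\theta,\xi)$. With $\iota$ running over the real coordinates of $r$, define
$$\chi(r)=\prod_\iota\Big[1-\Big(\frac{r_\iota^2}{1+r_\iota^2}\Big)^{\mu+5}\Big],\qquad \tilde r=\chi(r)\,r,\qquad\sigma=|\tilde r|^2.$$
The $\iota$-th factor is $1/(1+r_\iota^2)$ times a geometric sum, so $\tilde r$ is admissible. Let $\tilde u$ be obtained by applying $t\mapsto t/(1+t^2)$ to each real coordinate of $u$. The map $u_j\mapsto\tilde u_j$ is 1-Lipschitz, and $|\tilde u_j-u_j|\le|u_j|^3$.

For a rational $\kappa>0$ to be chosen, set
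$$\delta=\sigma^2/\alpha,\qquad H=\kappa\,(\sigma/\alpha)^\mu\Big[\sigma^4G-\Omega\big(|\tilde u|^2+\sigma^5\alpha^2\big)\Big].$$
Since $\sigma/\alpha=\tilde r_0^{\,2}$, the functions $\delta$, $\delta\operatorname{Re}\xi_j$ and $H$ are polynomials in $(\tilde r,\tilde u)$. As such they extend to $r_0=0$, where they vanish. Define the admissible map $f$ by
$$\begin{aligned}
r^+&=(1+H)\Big(\tilde r_0,\ \tilde r',\ \frac{2+\mathrm i\delta}{2-\mathrm i\delta}\,\tilde r''\Big),\\
u_j^+&=\big(1-\sigma^3+\mathrm i\delta\operatorname{Re}\xi_j\big)\,\tilde u_j+\sigma^5 .
\end{aligned}\tag{9}$$

Below, implied constants depend only on $q$ and $\mu$, and $\rho>0$ is a constant that is small in terms of them. Pick a rational $\kappa_0\in(0,\frac12]$ such that $\chi\le1-\kappa_0$ on $\{|r|\ge\rho\}$. Every monomial of $H$ has degree at least $2\mu\ge8$ in $\tilde r$, and $\tilde r,\tilde u$ are bounded. We can therefore compute $\kappa$ so that
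$$|H|\le\kappa_0\min(1,\sigma^4).$$

*Step 1: the norm varies slowly.* By (9),
$$|r^+|=(1+H)\,\chi(r)\,|r|.\tag{10}$$
The factor $(1+H)\chi$ is at most $1-\kappa_0^2$ when $|r|\ge\rho$, and at most 2 everywhere. Thus every orbit eventually stays in $\{|r|\le2\rho\}$. In that region,
$$1-\chi(r)=O(\sigma^{\mu+5}),\qquad \sigma^+/\sigma=1+O(\sigma^4).\tag{11}$$
If $r\ne0$, then $\sum_k\sigma_k^3=\infty$. Otherwise $\sum_k\sigma_k^4$ would be finite, and (11) would give $\sigma_k$ a positive limit, which is absurd.

*Step 2: the oscillators evaluate $J_0$.* Consider an orbit with $r_0\neq0$. Along it, $\theta$, the $|\xi_j|$, $\alpha$, $G$ and $\Omega$ are constant. Also $\xi^+=e^{\mathrm i\vartheta}\xi$, where $\vartheta=2\arctan(\delta/2)=\delta+O(\delta^3)$. We claim that, at all sufficiently late times,
$$|\tilde u_j|/\sigma^2=|J_0(|\xi_j|)|+O(\sigma\alpha).\tag{12}$$

For $\zeta\in\mathbb C$ and $\nu>0$, let
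$$\Psi(\zeta,\nu)=\nu\int_0^\infty e^{-\nu t}\exp\!\big(\mathrm i\operatorname{Im}(\zeta-e^{-\mathrm it}\zeta)\big)\,dt.$$
Then $|\Psi|\le1$ and $|\nu\,\partial_\nu\Psi|\le2$. The periodic function $\exp(-\mathrm i\operatorname{Im}(e^{-\mathrm it}\zeta))-J_0(|\zeta|)$ has mean zero, so its primitive from $0$ is bounded by $4\pi$. Integration by parts gives
$$\big|\,|\Psi(\zeta,\nu)|-|J_0(|\zeta|)|\,\big|\le4\pi\nu.\tag{13}$$

Take $\nu=\sigma\alpha$. The function $\phi(s)=\Psi(e^{\mathrm is}\xi_j,\nu)$ solves
$$\phi'=\big(\mathrm i\operatorname{Re}(e^{\mathrm is}\xi_j)-\nu\big)\phi+\nu.$$
As $|\xi_j|,\nu\le\alpha$, we have $|\phi'|\le3\alpha$ and $|\phi''|\le7\alpha^2$. Note that $\delta\alpha=\sigma^2$ and $\delta\nu=\sigma^3$. Taylor's formula then yields
$$\phi(\vartheta)=b_j\,\phi(0)+\sigma^3+O(\sigma^4),\qquad b_j:=1-\sigma^3+\mathrm i\delta\operatorname{Re}\xi_j,$$
and $|b_j|=1-\sigma^3+O(\sigma^4)$. By (11), replacing $\nu$ with $\nu^+$ changes $\Psi$ by $O(\sigma^4)$. Hence the reference signal $u_j^*:=\sigma^2\Psi(\xi_j,\sigma\alpha)$ satisfies
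$$(u_j^*)^+=b_j\,\widetilde{u_j^*}+\sigma^5+O(\sigma^6).$$

Subtract this from (9), and put $\mathcal E=|u_j-u_j^*|/\sigma^3$. By the Lipschitz property, (11) and the smallness of $\rho$,
$$\mathcal E^+\le\big(1-\tfrac12\sigma^3\big)\mathcal E+c_2\sigma^3,\qquad c_2=O(1).$$
Since $\sum_k\sigma_k^3=\infty$, we obtain $\limsup_k\mathcal E_k\le2c_2$. So eventually $\tilde u_j/\sigma^2=\Psi(\xi_j,\sigma\alpha)+O(\sigma)$. Together with (13), this proves (12).

*Step 3: $U$ has no integer zero.* If $r_0\ne0$, then (12) and the smallness of $\rho$ give, at all late times,
$$\tfrac12\sum_jJ_0(|\xi_j|)^2\le\frac{|\tilde u|^2}{\sigma^4}+O(\sigma^2\alpha^2)\le\frac{|\tilde u|^2}{\sigma^4}+\sigma\alpha^2.$$
Lemma 5(b) then shows that $H\le0$. If $r_0=0$, then $H=0$ along the whole orbit. In both cases $|r^+|\le\chi(r)|r|$ eventually, so $r\to0$.

It follows that $|u_j^+|\le|\tilde u_j|+o(1)$. The finite number $L=\limsup|u_j|$ thus satisfies $L\le\max_{|v|\le L}|\tilde v|$. Since $|\tilde v|<|v|$ for $v\ne0$, this forces $L=0$. Every orbit therefore tends to the origin.

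*Step 4: $U$ has an integer zero.* Start from $r=(1,\theta,\xi)$, with $(\theta,\xi)$ from Lemma 5(c), and suppose that $r\to0$. By (12), $|\tilde u|^2/\sigma^4\to0$, so
$$H/\sigma^{\mu+4}\to\kappa\,\alpha^{-\mu}G>0.$$
By (10) and (11), the positive sequence $|r|$ is then eventually increasing. This is a contradiction, so the orbit does not tend to the origin.

*Step 5: fixed points.* At a fixed point with $r_0\ne0$, we have $e^{\mathrm i\vartheta}\ne1$ and hence $\xi=0$. Lemma 5(a) then gives $H<0$. If $r_0=0$, then $H=0$. In either case (10) forces $r=0$. Then $u=\tilde u$, so $u=0$. Conversely, the origin is fixed.

Finally, $U$ enters $f$ only through the coefficients of the polynomial $H$, whose degree is bounded in terms of $\Delta$. ∎

**Theorem 2 (Undecidability).** *For every $m\ge2$ and every rational $\varepsilon\in(0,1)$, there is a dimension $d$ for which no algorithm decides whether a rational $m$-agent WoM model of dimension $d$ is convergent. This remains true when restricted to models for which $\|A\|<\varepsilon$, $\|Q-I\|<\varepsilon$, and $T$ has exactly one fixed point.*

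*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $\mathcal U(l,t_1,\dots,t_q)$ for which the set
$$\mathcal H=\{l\in\mathbb N:\ \mathcal U(l,t)=0\text{ for some }t\in\mathbb Z^q\}$$
is recursively enumerable but not decidable. Given $l$, apply Lemma 6 to $U=\mathcal U(l,\cdot)$, and then apply Theorem 1 to the resulting map. Here $q$ and $\Delta$ do not depend on $l$. By Remark 2, the model is computable from $l$, and its dimension does not depend on $l$. By Corollary 1, it has exactly one fixed point, and it is convergent if and only if $l\notin\mathcal H$. ∎

**Remark 3.** In this dimension, no first-order condition over the reals with rational coefficients characterizes convergence, since such conditions are decidable [18]. This excludes rank tests and the feasibility of any fixed system of matrix inequalities. Moreover, the complement of $\mathcal H$ is not recursively enumerable. Hence no sound system of finite, machine-checkable certificates covers all convergent rational models.

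## IV. Examples

### A. Chaos in Dimension Three

Apply Lemma 3 with $m=2$, $N=1$, $B=[\,1\ \ {-1}\,]$, $C=1$ and $D=0$. After one step, $P_k=\operatorname{diag}(1+\omega\tau_k,1,1)$, where
$$\tau_{k+1}=\frac{3\tau_k^2-1}{1+\tau_k^2}.$$
This map sends each of $[-1,0]$ and $[0,1]$ monotonically onto $[-1,1]$. On that interval it therefore has cycles of every period and topological entropy $\log2$ [19].

The prediction covariance moves only by $O(\omega)$, but the effect on the posterior does not vanish with $\omega$. In (6) we have $e_3^\top g=-\tau/2$. The last agent's posterior variance of the third coordinate is thus a constant plus $\tau_k^2/(20(1+\tau_k^2))$.

### B. A Continuum of Steady States

The map $f(z)=2z/\prod_j(1+z_j^2)$ is admissible. Its fixed points are the origin and the hypersurface $\prod_j(1+z_j^2)=2$. By Corollary 1, the positive definite solutions of the WoM Riccati equation $P=T(P)$ can consist of a point and a topological sphere of any dimension.

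### C. Discussion

In the scalar case, the public prior determines only how precise the last agent's information is. In the vector case it also determines what that information is about. The first agent's report depends on her measurement through a gain set by the prior. If the link is very accurate in one direction, the second agent essentially learns one linear combination of that measurement. In Lemma 2, this combination turns through a large angle when the prior changes by order $\omega$, and the resulting amplification compensates for a small $A$. Under PP the amplification is never fed back, because no agent's covariance depends on that of a successor.

These are worst-case results. The exact identities need tuned parameters, and the noise covariances become ill-conditioned as $\omega\to0$. The dimension in Theorem 2 is large, and we have not estimated it. Nothing here rules out useful sufficient conditions for convergence.

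## V. Conclusions

We have studied the covariance recursion of WoM learning with a vector state. With private priors, every model converges. With a shared prior and any number $m\ge2$ of agents, the recursion reproduces every admissible map up to a delay, provided that the dimension is large enough. In a fixed large dimension its convergence is undecidable, even when the steady state is unique.

The smallest dimension in which undecidability occurs remains open. So does the question of whether it persists when the condition numbers of the noise covariances are bounded.
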